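\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\PF}{\Pi_{\mathrm{F}}}
\newcommand{\PP}{\Pi_{\mathrm{P}}}

\begin{document}

\title{Minimax-Optimal Performance Bounds for Online Ensemble Learning With Mixed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online classifier is often told only whether its prediction was right, and is given the true label on a random fraction $\rho$ of the rounds. For $N$ base classifiers, $K$ classes and $T$ rounds, the PB-OEL theorem of Hu et al.\ gives a regret bound of order $\sqrt{KT\ln N}$ even when half of the samples are labeled. We determine the minimax regret of this problem, up to universal constants, for all values of $T$, $K$, $N$ and $\rho$. It is the full-information rate $\sqrt{T\ln N}$ plus the smaller of two explicit prices, capped at $T$. In particular, an expected total of $\sqrt{T\ln N}$ full labels removes all dependence on $K$, and this budget has the optimal order. For $\rho=0$ the result closes the logarithmic gaps in the known bounds for bandit multiclass classification. With many experts the rate is then $\sqrt{KT\ln N/\ln K}$, which is below the rate of EXP4. The upper bound is attained by an explicit weight allocation rule against adaptive streams. The lower bound holds for fixed streams with hard voting.
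\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onitoring} systems classify streams of sensor readings while a human operator supplies feedback. Confirming or rejecting a predicted class is usually much cheaper than naming the correct one. Motivated by real-time safety assessment, Hu et al.\ \cite{hu} studied \emph{mixed feedback}: each sample is fully labeled with probability $\rho$, and otherwise the learner is told only whether it was right.

Their PB-OEL framework weights $N$ base classifiers by Hedge \cite{freund} on labeled rounds and by EXP4 \cite{auer} on the others. Their main theorem states that, over $T$ rounds with $K$ classes, the expected number of correct predictions falls short of that of the best base classifier by at most
\begin{equation}
\label{eq:source}
2\sqrt{B_\rho KT\ln N},\qquad B_\rho=\frac{\rho}{8K}+(1-\rho)(e-1).
\end{equation}
This shortfall is called the regret. The order of \eqref{eq:source} is the same for all $\rho\le 1/2$, so the bound does not show how much a small supply of labels can help.

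Other guarantees follow from using only one kind of feedback. The full labels alone give $O(\sqrt{T\ln N/\rho})$ by label-efficient prediction \cite{cls}. For bandits with expert advice and general rewards, the optimal rate is $\sqrt{KT\ln(N/K)}$ when $N\ge2K$ and $T$ is large \cite{kale,ito,chase}. An earlier lower bound in that model has order $\sqrt{KT\ln N/\ln K}$ \cite{seldin}. These lower bounds let many actions be rewarded in the same round, so they do not apply to classification.

The closest work on classification is that of Erez et al.\ \cite{erez}, who treat $\rho=0$. They prove the upper bound
\begin{equation}
\label{eq:erez}
O\Big(\min\big\{\sqrt{KT\ln N},\ N\ln(NT)+\sqrt{T\ln N}\big\}\Big)
\end{equation}
and a lower bound that matches it up to logarithmic factors. When some expert is perfect, the optimal number of mistakes has order $K\log_KN$ for $N\ge K$ \cite{filmus}. The sample complexity for i.i.d.\ data is studied in \cite{erez26}, and occasional free observations in stochastic bandits without experts are studied in \cite{degenne}. To our knowledge, the optimal regret under mixed feedback was not known even up to logarithmic factors.

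We show that the two kinds of feedback together can be polynomially better than either alone. A class that the ensemble supports is often predicted, and hence often confirmed when it is correct. Full labels are needed only for classes with little support. Our contributions are these.
\begin{enumerate}
\item We give a weight allocation rule that pools both kinds of feedback in one estimator and slows the growth of small weights. Its regret exceeds the full-information order only by an additive term.
\item We prove a matching lower bound, which determines the minimax regret up to universal constants in all four parameters. Already for $\rho=0$, this sharpens both branches of \eqref{eq:erez}.
\item We derive the label budget needed for the full-information rate, an optimal piecewise bound for restarts under concept drift, and a simpler rule with regret at most $\sqrt{2T\ln N}+\ln N/(3\rho)$.
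\end{enumerate}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:method} presents the rule and its guarantees, Section~\ref{sec:compare} compares them with earlier bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Classification under Mixed Feedback}

We use the model of \cite{hu}. The integers $T\ge1$, $K\ge2$, $N\ge2$ and the probability $\rho\in[0,1]$ are known to the learner. Write $[n]=\{1,\dots,n\}$. The base classifiers are called experts.

At the start of round $t$, the stream fixes a true class $y_t\in[K]$ and an advice vector $\bm{\xi}_n(t)$ for each expert $n$. The advice is a probability vector on $[K]$ with entries $\xi_n^a(t)$. The class and the advice may depend on all earlier rounds, so the experts may themselves be learning. The mode $Z_t$ is then drawn independently: it is $\mathrm{F}$ with probability $\rho$ and $\mathrm{P}$ otherwise. The learner sees the advice and $Z_t$, and predicts $a_t\in[K]$. It observes $y_t$ if $Z_t=\mathrm{F}$, and only $\one\{a_t=y_t\}$ if $Z_t=\mathrm{P}$.

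\subsection{Regret against Expert Advice}

The regret of a learner on a stream is
\begin{equation}
\Reg=\max_{n\in[N]}\E\sum_{t=1}^T\big(\xi_n^{y_t}(t)-\one\{a_t=y_t\}\big).
\end{equation}
A stream is \emph{fixed} if its classes and advice are deterministic, and it uses \emph{hard voting} if all advice is one-hot. On a fixed stream, the accuracy of the learner satisfies
\begin{equation}
\E[\mathrm{ACC}]=\max_{n\in[N]}\frac1T\sum_{t=1}^T\xi_n^{y_t}(t)-\frac{\Reg}{T},
\end{equation}
so regret bounds are accuracy bounds of the form used in \cite{hu}. The minimax regret $\mathcal{V}_T$ is the infimum over learners of the supremum of $\Reg$ over streams. We write $x\asymp y$ if $x/y$ lies between two positive universal constants. Throughout,
\begin{equation}
\kappa=\min\{K,N\},\qquad \eta=\sqrt{(\ln N)/T}.
\end{equation}

\section{Minimax-Optimal Online\\ Ensemble Learning}
\label{sec:method}

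\subsection{Weight Allocation Strategy and Its Optimality}

The rule has an exploration rate $\gamma\in[0,1/2]$ and a second parameter $\nu$ with
\begin{equation}
\label{eq:nu}
0<\nu\le\max\{\rho,\gamma/\kappa\}.
\end{equation}
It keeps a positive probability vector $\bm q(t)$ over the experts. In round $t$ it draws a vote $b_n(t)\sim\bm\xi_n(t)$ for each expert. Let $\mathcal{A}_t$ be the set of classes that receive a vote, so $|\mathcal{A}_t|\le\kappa$. The support of class $a$ is $s_a(t)=\sum_nq_n(t)\one\{b_n(t)=a\}$. The prediction is drawn, independently of $Z_t$, from
\begin{equation}
\label{eq:p}
p_a(t)=(1-\gamma)s_a(t)+\gamma\,\frac{\one\{a\in\mathcal{A}_t\}}{|\mathcal{A}_t|}.
\end{equation}

The true class becomes known on the event $O_t=\{Z_t=\mathrm{F}\}\cup\{a_t=y_t\}$. On this event, each expert with $b_n(t)=y_t$ receives the reward estimate
\begin{equation}
\label{eq:est}
\hat r_n(t)=\frac1{\pi_t},\qquad \pi_t=\rho+(1-\rho)p_{y_t}(t).
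\end{equation}
In all other cases $\hat r_n(t)=0$. The estimator of \cite{hu} is unbiased within each mode. Here we divide by the total probability of observation, as is done for side observations \cite{mannor,alon}, which keeps the estimate below $1/\rho$ even in partial rounds.

Let $\hat R_n(t)=\sum_{\tau\le t}\hat r_n(\tau)$. The weights are
\begin{equation}
\label{eq:q}
q_n(t)=f^{-1}\big(\hat R_n(t-1)-\lambda_t\big),
\end{equation}
where $\lambda_t$ is the unique number that makes them sum to one, and $f:(0,\infty)\to\mathbb{R}$ is the increasing bijection
\begin{equation}
\label{eq:f}
f(x)=\frac3\eta\ln x-\theta\ln\Big(1+\frac\beta x\Big).
\end{equation}
If $\nu\ge\eta$, we take $\theta=0$ and $\beta=\eta$. If $\nu<\eta$, we take
\begin{equation}
\label{eq:theta}
\beta=\begin{cases}\eta,&\nu N\ge1,\\ \nu,&\nu N<1,\end{cases}
\qquad \theta=\frac{6}{\nu\ln(1+\beta/\nu)}.
\end{equation}

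The implicit normalization in \eqref{eq:q} follows \cite{audibert}. The first term of $f$ alone gives exponential weights. Stabilizing them with a second term is an idea of Bubeck et al.\ \cite{bubeck}, also used in \cite{erez}. Both works add a logarithmic barrier, which costs $N$ times a logarithm. Our second term is integrable at zero, and its cost grows only logarithmically in $N$ once $\nu N\ge1$.

The guarantee involves two prices. The price of relying on the available full labels is
\begin{equation}
\label{eq:PF}
\PF(\rho)=\begin{cases}
\dfrac{\ln(1+\eta N)}{\rho\ln(1+\eta/\rho)},&\rho N\ge1,\\[3mm]
N\ln\dfrac{e}{\rho N},&\rho N<1,
\end{cases}
\end{equation}
with $\PF(0)=\infty$. The price of finding labels through partial feedback is
\begin{equation}
\label{eq:PP}
\PP=\begin{cases}
\sqrt{\kappa T\log_\kappa(N^2/T)},&\kappa T\le N^2,\\[1mm]
N\ln(e\kappa T/N^2),&\kappa T>N^2.
\end{cases}
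\end{equation}
In each definition both branches equal $N$ at the boundary. If $\PF(\rho)\le\PP$, we tune the rule with $\gamma=0$ and $\nu=\rho$. Otherwise we use $\gamma=\min\{1/2,\gamma_0\}$ and $\nu=\gamma/\kappa$, where
\begin{equation}
\label{eq:gamma0}
\gamma_0=\begin{cases}\PP/T,&\kappa T\le N^2,\\ N/T,&\kappa T>N^2.\end{cases}
\end{equation}

\begin{theorem}
\label{thm:main}
For all $T\ge1$, $K\ge2$, $N\ge2$ and $\rho\in[0,1]$, the minimax regret satisfies $\mathcal{V}_T\asymp\Lambda_T$, where
\begin{equation}
\label{eq:rate}
\Lambda_T=\min\Big\{T,\ \sqrt{T\ln N}+\min\{\PF(\rho),\PP\}\Big\}.
\end{equation}
More precisely:
\begin{enumerate}
\item[(a)] On every stream, the tuned rule has
\[
\Reg\le4\sqrt{T\ln N}+31\min\{\PF(\rho),\PP\},
\]
and hence $\Reg\le31\Lambda_T$.
\item[(b)] For every learner there is a fixed hard-voting stream on which $\Reg\ge10^{-4}\Lambda_T$.
\end{enumerate}
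\end{theorem}
\begin{proof}
The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The theorem also gives the worst-case regret over hypothesis classes of size $N$, which is the setting of \cite{erez}. Indeed, hypotheses are hard-voting experts. Conversely, one may take the vector of votes as the instance and its coordinates as the hypotheses. The next corollary describes the value of full labels.

\begin{corollary}
\label{cor:labels}
If $\rho\ge\eta$, the rule with $\gamma=0$ and $\nu=\rho$ has $\Reg\le4\sqrt{T\ln N}$ for every $K$. If $K\ln N\le T\le N/K$, then for every $\rho$,
\begin{equation}
\label{eq:many}
\mathcal{V}_T\asymp\sqrt{T\ln N}\,\min\bigg\{\sqrt{\frac{K}{\ln K}},\ \frac{\eta/\rho}{\ln(1+\eta/\rho)}\bigg\},
\end{equation}
where the second entry is infinite at $\rho=0$.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:labels}.
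\end{proof}

Thus an expected total of $\rho T=\sqrt{T\ln N}$ full labels gives the same order of regret as labeling every sample. By \eqref{eq:many}, no budget of smaller order does so uniformly in $K$.

To handle concept drift, \cite{hu} restarts the weights periodically and compares with the best expert of each batch. Define the \emph{piecewise regret} as the sum of the regrets of the batches. Theorem~\ref{thm:main} determines its optimal order too.

\begin{corollary}
\label{cor:restart}
Split the horizon into batches of a known length $\Delta$ that divides $T$. Restarting the rule, tuned for horizon $\Delta$, in each batch gives piecewise regret at most $31(T/\Delta)\Lambda_\Delta$. Every learner has piecewise regret at least $10^{-4}(T/\Delta)\Lambda_\Delta$ on some fixed hard-voting stream.
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:restart}.
\end{proof}

\subsection{A Simpler Strategy with Small Constants}

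The constants in Theorem~\ref{thm:main} are not optimized. When labels are not extremely rare, the estimator \eqref{eq:est} already works well with ordinary exponential weights.

\begin{proposition}
\label{prop:simple}
Let $\rho>0$. Use \eqref{eq:p} and \eqref{eq:est} with $\gamma=0$ and $q_n(t)\propto\exp(\omega\hat R_n(t-1))$. For a suitable $\omega$ depending only on $T$, $N$ and $\rho$, every stream satisfies
\begin{equation}
\label{eq:simple}
\Reg\le\min\bigg\{\sqrt{\frac{T\ln N}{2\rho}},\ \sqrt{2T\ln N}+\frac{\ln N}{3\rho}\bigg\}.
\end{equation}
\end{proposition}
\begin{proof}
The proof and the values of $\omega$ are in Appendix~\ref{app:simple}.
\end{proof}

The first entry has the label-efficient order of \cite{cls} and equals \eqref{eq:source} at $\rho=1$. In the second, $\rho$ appears only in a term that does not grow with $T$.

\subsection{Overall Procedure}

Algorithm~\ref{alg} collects the steps. It never looks at $Z_t$ before predicting, although the lower bound allows this. The base classifiers may be updated by any method, including the penalty-based method of \cite{hu}.

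\begin{algorithm}[t]
\caption{Optimal weight allocation}
\label{alg}
\KwIn{$T$, $K$, $N$, $\rho$.}
Tune $\gamma,\nu$ as for Theorem~\ref{thm:main} and define $f$ by \eqref{eq:f}\;
Set $\hat R_n(0)=0$ for all $n$\;
\For{$t=1,\dots,T$}{
Compute $\bm q(t)$ from \eqref{eq:q}\;
Draw the votes $b_n(t)\sim\bm\xi_n(t)$\;
Predict $a_t\sim\bm p(t)$ and observe the feedback\;
Form $\hat r_n(t)$ by \eqref{eq:est} and add it to $\hat R_n$\;
Let the base classifiers update\;
}
\end{algorithm}

\section{Comparative Evaluation}
\label{sec:compare}

\begin{table*}[t]
\centering
\caption{Order of the regret as $T\to\infty$. The last column is both an upper and a lower bound.}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$N$&$K$&$\rho$&Hu et al.\ \cite{hu}&Best of \cite{hu,cls,kale,erez}&Theorem~\ref{thm:main}\\
\midrule
$T$&$T^{1/2}$&$\sqrt{(\ln T)/T}$&$T^{3/4}(\ln T)^{1/2}$&$T^{3/4}(\ln T)^{1/4}$&$T^{1/2}(\ln T)^{1/2}$\\
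$T$&$T^{1/2}$&$T^{-1/2}$&$T^{3/4}(\ln T)^{1/2}$&$T^{3/4}(\ln T)^{1/2}$&$T^{1/2}\ln T/\ln\ln T$\\
$T$&$T^{1/2}$&$T^{-2/3}$&$T^{3/4}(\ln T)^{1/2}$&$T^{3/4}(\ln T)^{1/2}$&$T^{2/3}$\\
$T$&$T^{1/2}$&$0$&$T^{3/4}(\ln T)^{1/2}$&$T^{3/4}(\ln T)^{1/2}$&$T^{3/4}$\\
$T^{2/3}$&$T^{2/3}$&$T^{-2/3}$&$T^{5/6}(\ln T)^{1/2}$&$T^{2/3}\ln T$&$T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table*}

This section compares guarantees; we report no experiments. Table~\ref{tab} evaluates the bounds in five regimes. In the first three, the improvement over each earlier bound is polynomial in $T$. The fourth shows the gain when no full labels are available. In the fifth, the logarithm in the barrier term of \eqref{eq:erez} disappears.

For bounded $K$, the minimax regret has order $\min\{T,\sqrt{T\ln N}\}$, so only the constant in \eqref{eq:source} can be improved. Proposition~\ref{prop:simple} is then the relevant result. Take $K=3$, $N=10$ and $\rho=0.05$, which is one of the configurations in \cite{hu}, and let $T=30{,}000$. The guaranteed accuracy gap $\Reg/T$ is $0.039$ by \eqref{eq:source} and $0.013$ by \eqref{eq:simple}.

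\section{Conclusion}
\label{sec:conclusion}

We have determined the minimax regret of online ensemble learning under mixed feedback, up to universal constants, for every horizon, number of classes, ensemble size and labeling rate. Missing labels add to the full-information regret the smaller of two prices, one for relying on the labels that arrive and one for finding labels by exploration. Our analysis, like that of \cite{hu}, assumes that $\rho$ is known and that the feedback mode is independent of the sample. Removing these assumptions is a natural next step.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}(a)}
\label{app:upper}

The first lemma will show that one update raises the total weight of the rewarded experts by at most $\eta$.

\begin{lemma}
\label{lem:stable}
For $0<x\le s$,
\[
f\big(x(1+\eta/s)\big)-f(x)\ge\min\{1/\nu,\,2/s\}.
\]
\end{lemma}
\begin{proof}
The function $z\mapsto f(e^z)=3z/\eta-\theta\ln(1+\beta e^{-z})$ is concave. Hence the left side is nonincreasing in $x$, and it suffices to bound $f(s+\eta)-f(s)$. Both terms of $f$ are nondecreasing, so we may use either one.

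If $s\ge\eta$, the first term contributes
\[
\frac3\eta\ln\Big(1+\frac\eta s\Big)\ge\frac{3\ln2}{s}\ge\frac2s.
\]
If $s<\eta\le\nu$, it contributes at least $(3\ln2)/\eta\ge1/\nu$.

It remains to treat $s<\eta$ and $\nu<\eta$. Put $w=\beta/(s+\eta)$. Then $w\le1$ and $\beta/s\ge2w$. Since $(1+w)^3\le(1+2w)^2$ on $[0,1]$, we have $\ln(1+w)\le\frac23\ln(1+\beta/s)$. The second term therefore contributes at least
\[
\frac\theta3\ln\Big(1+\frac\beta s\Big)=\frac{2\ln(1+\beta/s)}{\nu\ln(1+\beta/\nu)}\ge\frac{2}{\max\{s,\nu\}}.
\]
The last step holds because $\ln(1+\beta/s)$ decreases in $s$ and $s\ln(1+\beta/s)$ increases in $s$.
\end{proof}

\begin{lemma}
\label{lem:upper}
For any $\gamma\in[0,1/2]$ and $\nu$ satisfying \eqref{eq:nu},
\[
\Reg\le4\sqrt{T\ln N}+\gamma T+15\,\PF(\nu)\one\{\nu<\eta\}.
\]
\end{lemma}
\begin{proof}
Let $\psi(x)=\int_0^xf$, which is continuous and convex on $[0,1]$. Let $\Phi_t$ be the maximum of
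\[
\sum_n\big(q_n\hat R_n(t)-\psi(q_n)\big)
\]
over probability vectors $\bm q$. Equation \eqref{eq:q} is the first-order condition for this problem, so the maximizer is $\bm q(t+1)$. It follows that $\Phi_t-\Phi_{t-1}\le\langle\bm q(t+1),\hat{\bm r}(t)\rangle$. Also $\Phi_0=-N\psi(1/N)$ and $\Phi_T\ge\hat R_n(T)-\psi(1)$. Thus, for every $n$,
\begin{equation}
\label{eq:btl}
\hat R_n(T)\le\Gamma+\sum_{t=1}^T\langle\bm q(t+1),\hat{\bm r}(t)\rangle,
\end{equation}
where $\Gamma=\psi(1)-N\psi(1/N)$.

Condition on the past and on the class, advice and votes of round $t$. Write $s=s_{y_t}(t)$. The event $O_t$ has probability $\pi_t$, so $\hat r_n(t)$ has mean $\one\{b_n(t)=y_t\}$. If $s=0$, then $\hat{\bm r}(t)=0$. If $s>0$, then $y_t\in\mathcal{A}_t$ and
\[
\pi_t\ge\max\{\rho,p_{y_t}(t)\}\ge\max\{\nu,s/2\}.
\]
Because $\hat{\bm r}(t)\ge0$, we have $\lambda_{t+1}\ge\lambda_t$, and therefore
\[
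f(q_n(t+1))\le f(q_n(t))+1/\pi_t.
\]
An expert that voted for $y_t$ has $q_n(t)\le s$, so Lemma~\ref{lem:stable} gives $q_n(t+1)\le q_n(t)(1+\eta/s)$. Summing over these experts,
\[
\langle\bm q(t+1),\hat{\bm r}(t)\rangle\le\one_{O_t}\,\frac{s+\eta}{\pi_t}.
\]
In both cases the conditional mean of the left side is at most $s+\eta$. The learner is correct with probability at least $s-\gamma$. Taking expectations in \eqref{eq:btl} yields
\begin{equation}
\label{eq:pre}
\Reg\le\Gamma+\eta T+\gamma T.
\end{equation}

Next,
\[
\Gamma=\int_0^1\big(f(x)-f(x/N)\big)\,dx\le\frac{3\ln N}{\eta}+\theta g(\beta N),
\]
where
\[
g(z)=\int_0^1\ln\Big(1+\frac zx\Big)dx=\ln(1+z)+z\ln\Big(1+\frac1z\Big).
\]
We have $3(\ln N)/\eta+\eta T=4\sqrt{T\ln N}$, and $\theta=0$ if $\nu\ge\eta$. Suppose that $\nu<\eta$, and let $z=\beta N$. If $\nu N\ge1$, then $z=\eta N>1$ and
\[
g(z)\le\ln(1+z)+1\le(1+1/\ln2)\ln(1+z).
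\]
If $\nu N<1$, then $z=\nu N<1$ and
\[
g(z)\le z+z\ln(2/z)\le(1+\ln2)\,z\ln(e/z).
\]
In both cases $\theta g(z)\le6(1+1/\ln2)\PF(\nu)\le15\,\PF(\nu)$.
\end{proof}

We now prove part (a). If $\PF(\rho)\le\PP$, it follows from Lemma~\ref{lem:upper} with $\gamma=0$ and $\nu=\rho$.

Otherwise, note that $\gamma_0T\le\PP$. If $\gamma_0>1/2$, then $\Reg\le T<2\PP$. So let $\gamma=\gamma_0$. By Lemma~\ref{lem:upper} it suffices to show that $\PF(\nu)\le2\PP$.

If $\kappa T>N^2$, then $\nu N=N^2/(\kappa T)<1$ and $\PF(\nu)=\PP$.

If $\kappa T\le N^2$, put $m=\log_\kappa(N^2/T)\ge1$ and $u=\eta/\nu$. Then $\nu=\sqrt{m/(\kappa T)}$. Since $m\le\kappa^m$,
\[
1\le\nu N=\sqrt{m\kappa^{m-1}}\le\kappa^{m-1/2}.
\]
From $m\le2\log_\kappa N$ we get $u^2=\kappa(\ln N)/m\ge\frac12\kappa\ln\kappa$. This implies $u>0.8$ and, as $\kappa\ln\kappa\ge2\kappa-e$, also $u^2\ge\kappa-e/2$. Hence $(1+u)^2\ge\kappa$ and
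\[
1+\eta N\le(1+u)\nu N\le(1+u)^{2m}.
\]
Therefore $\PF(\nu)\le2m/\nu=2\PP$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(b)}
\label{app:lower}

Fix a learner, and let $R$ be its largest regret over the finitely many fixed hard-voting streams. By averaging, $R$ also bounds the expected regret on a random hard-voting stream drawn independently of the learner and of the modes. We may use fewer than $N$ experts, by duplicating one. We may also use fewer than $T$ rounds, by appending rounds in which all experts are right. We read $1/\rho$ as $\infty$ when $\rho=0$.

We prove three lower bounds and then combine them. The first is the standard block argument \cite{bendavid}.

\begin{lemma}
\label{lem:full}
$R\ge\frac17\min\{T,\sqrt{T\ln N}\}$.
\end{lemma}
\begin{proof}
Take $d=\min\{T,\lfloor\log_2N\rfloor\}$ blocks of length $\ell=\lfloor T/d\rfloor\ge T/(2d)$. Let the classes be independent fair bits. Use one expert for each of the $2^d$ binary sequences that are constant on blocks. The learner is right $d\ell/2$ times in expectation. The best expert is right $d\ell/2+d\,\E|S|/2$ times in expectation, where $S$ is a sum of $\ell$ independent signs. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{\ell/3}$. Thus $R\ge\sqrt{dT/24}$, and $\lfloor\log_2N\rfloor\ge\frac12\ln N$ gives the claim.
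\end{proof}

For the other two bounds, fix an integer $k$ with $4\le k<K$, and rename $k+1$ of the classes as $0,1,\dots,k$. Define laws $Q_0,\dots,Q_k$ on these classes. Each gives mass $1/3$ to the default class $0$. The law $Q_0$ spreads the remaining mass $2/3$ uniformly on $[k]$, and for $b\in[k]$ the law $Q_b$ puts it on $b$. For every class $a\ne b$,
\begin{equation}
\label{eq:gap}
Q_b(b)-Q_b(a)\ge\begin{cases}1/6,&b=0,\\1/3,&b\in[k].\end{cases}
\end{equation}
Call a prediction in $[k]$ an \emph{exploration}, and let $X$ be the number of explorations. Both constructions contain an expert $0$ that always votes $0$. Under $\Pb_0$, the classes are i.i.d.\ with law $Q_0$ and independent of the votes. By \eqref{eq:gap},
\begin{equation}
\label{eq:null}
\E_0X\le6R.
\end{equation}

The next lemma uses the construction of Erez et al.\ \cite{erez}, in which one context--class pair is hidden behind a default class. We let the pair become good in any one of $m$ geometrically growing epochs, which forces the learner to repeat its search.

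\begin{lemma}
\label{lem:epochs}
Let $d,m,\ell$ be positive integers with $dk<N$ and $5^m\ell\le\min\{1/\rho,T/d\}$. Then $R\ge\min\{\ell,mdk\}/48$.
\end{lemma}
\begin{proof}
Epoch $v\in[m]$ consists of $\ell_v=5^{v-1}\ell$ passes through the contexts $1,\dots,d$, one round per context. The total length is at most $T$. For $i\in[d]$ and $b\in[k]$, expert $(i,b)$ votes $b$ at context $i$ and $0$ elsewhere.

Suppose that $R<mdk/48$. By \eqref{eq:null}, some epoch $v$ contains at most $dk/8$ explorations in $\Pb_0$-expectation. Define $\Pb_{i,b}$ by modifying a stream drawn from $\Pb_0$. At the visits to context $i$ in epoch $v$, replace every nonzero class by $b$, and end the stream after that epoch. The classes at these visits have law $Q_b$.

Run the learner on both streams with the same modes and internal randomness. Let $H_{i,b}$ be the event that, in the $\Pb_0$ run, at least one of these visits has
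\[
Z_t=\mathrm{F},\quad\text{or}\quad a_t=b,\quad\text{or}\quad a_t=y_t\ne0.
\]
Outside $H_{i,b}$, induction on $t$ shows that both runs have the same predictions and feedback through epoch $v$. In particular, the second run never predicts $b$ at these visits.

Under $\Pb_0$, an exploration is correct with conditional probability $2/(3k)$. A union bound therefore gives
\[
\frac1{dk}\sum_{i,b}\Pb_0(H_{i,b})\le\rho\ell_v+\frac{1+2/3}{dk}\cdot\frac{dk}{8}\le\frac15+\frac5{24}<\frac12.
\]
Choose $(i,b)$ with $\Pb_0(H_{i,b})\le1/2$, and compare the learner with expert $(i,b)$ under $\Pb_{i,b}$.

Before epoch $v$ there are at most $\ell_v/4$ visits to context $i$, and each contributes at least $-1/3$ to the expected regret. In all other rounds the expert votes for the most likely class, so the contribution is nonnegative. In epoch $v$, the expected number of visits to $i$ with $a_t\ne b$ is at least $\ell_v/2$, and each contributes at least $1/3$ by \eqref{eq:gap}. Hence $R\ge\ell_v/6-\ell_v/12\ge\ell/12$.
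\end{proof}

The third bound hides one good expert among experts with random advice, as is done for general rewards in \cite{ito,chase}. Here one observation multiplies a likelihood ratio by at most $k$. We show that the advice cannot steer the learner toward the good expert while its ratio is at most $k^m$.

\begin{lemma}
\label{lem:hidden}
Let $\alpha\in(0,1]$ and $D=\alpha T\ge16$. Suppose that a real number $m$ satisfies
\begin{gather}
4(\rho+9\alpha/k)D\le m\le D/4,\label{eq:c1}\\
\alpha(N-1)\ge2k^{m+1}\ln(kT).\label{eq:c2}
\end{gather}
Then $R\ge D/48$.
\end{lemma}
\begin{proof}
We may assume that $R\le D/6$. Put $n=N-1$. The votes $b_j(t)$, for $j\in[n]$ and $t\in[T]$, are independent. Each is $0$ with probability $1-\alpha$ and otherwise uniform on $[k]$. Under $\Pb_j$, given the votes, the classes are independent and $y_t\sim Q_{b_j(t)}$. By \eqref{eq:gap},
\begin{equation}
\label{eq:mismatch}
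\E_j\big|\{t:a_t\ne b_j(t)\}\big|\le6R.
\end{equation}
An exploration has $a_t\ne b_j(t)$ or $b_j(t)\ne0$, so $\E_jX\le2D$. Also $\E_0X\le D$ by \eqref{eq:null}.

\emph{Step 1 (Likelihood ratios).} Let $\mathcal{H}_t$ consist of the learner's random seed and the votes, modes, predictions and feedback of rounds $1,\dots,t$. Let $L_j(t)$ be the likelihood ratio of $\mathcal{H}_t$ under $\Pb_j$ with respect to $\Pb_0$. It exists because $Q_b\ll Q_0$ for all $b$. Define
\[
h(a,b)=\begin{cases}1,&a=b\in[k],\\1/k,&a,b\in[k],\ a\ne b,\\0,&\text{otherwise},\end{cases}
\]
and
\[
V_j(t)=\sum_{\tau\le t}\Big(\one\{Z_\tau=\mathrm{F},\,b_j(\tau)\ne0\}+h(a_\tau,b_j(\tau))\Big).
\]
We claim that $L_j(t)\le k^{V_j(t)}$. Only the feedback contributes to the ratio, and its factor is $1$ if $b_j(t)=0$. Suppose that $b_j(t)\ne0$. The factor is at most $k$ because $Q_b\le kQ_0$, which covers full rounds and rounds with $a_t=b_j(t)$. In a partial round with $a_t\notin[k]$ the factor is $1$. In a partial round with $a_t\in[k]\setminus\{b_j(t)\}$ it is at most
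\[
\Big(1-\frac2{3k}\Big)^{-1}\le e^{1/k}\le k^{1/k}.
\]
This proves the claim. Consequently,
\[
U_j(t):=L_j(t-1)\one\{V_j(t-1)<m\}\le k^m.
\]

If $V_j(T)\ge m$, the increments of $V_j$ over the rounds with $V_j(t-1)<m$ sum to at least $m$. Given $\mathcal{H}_{t-1}$, the votes, mode and prediction of round $t$ have the same joint law under $\Pb_j$ and $\Pb_0$. A change of measure thus gives
\begin{equation}
\label{eq:stopped}
m\,\Pb_j\big(V_j(T)\ge m\big)\le\rho D+J_j,
\end{equation}
where $J_j=\sum_t\E_0[U_j(t)h(a_t,b_j(t))]$. In the same way,
\begin{equation}
\label{eq:expl}
\sum_t\E_0\big[U_j(t)\one\{a_t\in[k]\}\big]\le\E_jX\le2D.
\end{equation}

\emph{Step 2 (Concentration).} For $a\in[k]$, put
\begin{align*}
Y_a(t)&=k^{-m}\sum_{j=1}^nU_j(t)h(a,b_j(t)),\\
\sigma_t&=\frac{2\alpha}{k}\,k^{-m}\sum_{j=1}^nU_j(t).
\end{align*}
Given $\mathcal{H}_{t-1}$, the variable $Y_a(t)$ is a sum of independent $[0,1]$-valued variables with total mean at most $\sigma_t$. Since $e^z\le1+2z$ on $[0,1]$, we get $\E_0e^{Y_a(t)-2\sigma_t}\le1$. Let $x=\ln(kT)\ge1$. As $z_+\le e^z$,
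\[
\E_0\big(Y_a(t)-2\sigma_t-x\big)_+\le\frac1{kT}.
\]
However $a_t$ depends on the current votes, we have
\begin{align*}
k^{-m}\sum_jU_j(t)h(a_t,b_j(t))&\le\one\{a_t\in[k]\}(2\sigma_t+x)\\
&\quad+\sum_{a\in[k]}\big(Y_a(t)-2\sigma_t-x\big)_+.
\end{align*}
Take expectations and sum over $t$. By \eqref{eq:expl}, $\E_0X\le D$ and \eqref{eq:c2},
\[
\frac1n\sum_jJ_j\le\frac{8\alpha D}{k}+\frac{k^m(xD+1)}{n}\le\frac{9\alpha D}{k}.
\]

\emph{Step 3 (Regret).} By \eqref{eq:stopped} and \eqref{eq:c1}, some $j$ has $\Pb_j(V_j(T)\ge m)\le1/4$. The number of rounds with $b_j(t)\ne0$ is binomial with mean $D$. By Chebyshev's inequality, it is below $D/2$ with probability at most $4/D\le1/4$. The learner agrees with expert $j$ in at most $V_j(T)$ of these rounds. So with probability at least $1/2$ it disagrees at least $D/2-m\ge D/4$ times. Now \eqref{eq:mismatch} gives $6R\ge D/8$.
\end{proof}

We now prove part (b). Let $G=\min\{T,\PF(\rho),\PP\}$, so that
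\[
\Lambda_T\le\min\{T,\sqrt{T\ln N}\}+G.
\]
If $G\le800\sqrt{T\ln N}$, then $\Lambda_T\le801\min\{T,\sqrt{T\ln N}\}$ and Lemma~\ref{lem:full} suffices. Assume from now on that $G>800\sqrt{T\ln N}$. Then $\Lambda_T\le(801/800)G$, and it is enough to prove $R\ge G/7680$.

Define
\begin{gather*}
\epsilon=G/T,\qquad k_0=\min\{\kappa,\ \epsilon/\rho,\ \epsilon N\},\\
r=k_0/\epsilon,\qquad M=G/r.
\end{gather*}
Then $800\eta<\epsilon\le1$, $r\le\min\{1/\rho,N\}$, and
\begin{equation}
\label{eq:kM}
G\ge k_0M=\epsilon^2T>800^2\ln N.
\end{equation}

We first show that $k_0\ge800$. If $z=\kappa T/N^2\le1$, then $\PP^2=N^2z(1+\log_\kappa(1/z))$, and
\begin{equation}
\label{eq:small}
\PP\le2N,\qquad\PP^2\le3\kappa T\ln N.
\end{equation}
If $z>1$, the inequalities $1+\ln z\le2\sqrt z$ and $\ln(T/N^2)\le\sqrt T/N$ give
\begin{equation}
\label{eq:large}
\PP\le2\sqrt{\kappa T},\qquad\PP\le N\ln(eN)+\sqrt T.
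\end{equation}
In either case $G^2\le6\kappa T\ln N$ and $G\le3N\ln N+\sqrt T$. Since $\sqrt T\le G/2$, the latter gives $G\le6N\ln N$. Thus both $\kappa$ and $\epsilon N$ are at least $G^2/(6T\ln N)>800$. Next,
\begin{equation}
\label{eq:rho}
\rho N\ge1\quad\Longrightarrow\quad\rho<\eta.
\end{equation}
Indeed, if $\rho N\ge1$ and $\rho\ge\eta$, then $\rho\ln(1+\eta/\rho)\ge\eta\ln2$. This would give $G\le\log_2(1+N)/\eta\le3\sqrt{T\ln N}$, a contradiction. By \eqref{eq:rho}, $\epsilon/\rho\ge\min\{\epsilon N,\epsilon/\eta\}>800$. Hence $k_0\ge800$.

In each of the following cases, the chosen $k$ therefore satisfies $4\le k<K$.

\emph{Case 1 ($M\le16$).} Apply Lemma~\ref{lem:epochs} with
\[
k=\lfloor k_0/2\rfloor,\quad d=\lfloor1/\epsilon\rfloor,\quad m=1,\quad\ell=\lfloor G/80\rfloor.
\]
We have $r/8\le dk\le r/2<N$. Moreover $5\ell\le G/16\le r\le1/\rho$ and $5\ell\le G\le T/d$. Since $\ell\ge G/160$ and $dk\ge G/128$, the lemma gives $R\ge G/7680$.

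\emph{Case 2 ($M>16$ and $k_0=\epsilon N$).} Here $r=N$, so $\rho N\le1$ and $G=MN>16N$. By \eqref{eq:small}, $\kappa T>N^2$. The inequalities $G\le\PP$ and $G\le\PF(\rho)$ now say that
\[
e^{M-1}N\le\min\{\kappa T/N,\ 1/\rho\}.
\]
Apply Lemma~\ref{lem:epochs} with
\[
k=\lfloor\kappa/2\rfloor,\quad d=\lfloor N/\kappa\rfloor,\quad m=\lfloor M/3\rfloor,\quad\ell=mN.
\]
We have $N/8\le dk<N$ and $T/d\ge\kappa T/N$. Also $5^m\ell\le e^{2m}e^{m-1}N\le e^{M-1}N$. Since $m\ge M/4$, the lemma gives $R\ge mN/384\ge G/1536$.

\emph{Case 3 ($M>16$ and $k_0<\epsilon N$).} We claim that
\begin{equation}
\label{eq:room}
\epsilon N\ge k_0^{M/3}.
\end{equation}

Suppose first that $k_0=\kappa$. Then $G^2=\kappa MT>4\kappa T$, so $\kappa T\le N^2$ by \eqref{eq:large}. From $G\le\PP$ and \eqref{eq:kM} we obtain $\kappa^M\le N^2/T\le\epsilon^2N^2$, which implies \eqref{eq:room}.

Suppose instead that $k_0=\epsilon/\rho$. Then $\rho N>1$ and $M=\rho G$, and $u=\eta/\rho>1$ by \eqref{eq:rho}. The inequality $G\le\PF(\rho)$ reads $(1+u)^M\le1+\eta N$. It implies $u^M\le\eta N$ and $M\le\log_2(1+N)\le3\ln N$. Therefore
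\[
k_0=\frac{M}{\rho^2T}=\frac{Mu^2}{\ln N}\le3u^2.
\]
As $k_0\ge800$, we have $u\ge3$ and $k_0\le u^3$. So $k_0^{M/3}\le u^M\le\eta N\le\epsilon N$, and \eqref{eq:room} holds again.

Apply Lemma~\ref{lem:hidden} with
\[
k=\lfloor k_0/2\rfloor\ge k_0/3,\quad\alpha=\epsilon/100,\quad m=M/12.
\]
Then $D=G/100\ge16$. We have
\[
4\Big(\rho+\frac{9\alpha}k\Big)D\le\frac{4(1+0.27)}{r}\cdot\frac G{100}\le\frac M{12},
\]
and $m=G/(12r)\le D/4$ because $r\ge800$. This verifies \eqref{eq:c1}.

For \eqref{eq:c2}, note that $k\le N$ and $1/\epsilon\le N$. By \eqref{eq:kM}, $kT\le N^3k_0M$, and hence $\ln(kT)\le2k_0M$. Since $M>16$ and $k_0\ge800$, Bernoulli's inequality gives
\[
k_0^{M/4-2}\ge k_0\cdot k_0^{M/16}\ge800M.
\]
Together with \eqref{eq:room}, these bounds yield
\begin{align*}
2k^{m+1}\ln(kT)&\le4Mk_0^{M/12+2}\le\frac{k_0^{M/3}}{200}\\
&\le\frac{\epsilon N}{200}\le\alpha(N-1).
\end{align*}
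The lemma gives $R\ge G/4800$. The three cases are exhaustive, so part (b) follows. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:labels}}
\label{app:labels}

The first statement is Lemma~\ref{lem:upper} with $\gamma=0$ and $\nu=\rho\ge\eta$.

Now let $K\ln N\le T\le N/K$. Then $\kappa=K$, $\kappa T\le N^2$ and $N\le N^2/T\le N^2$. Hence $\PP\asymp\sqrt{KT\ln N/\ln K}$, and $\sqrt{T\ln N}\le\PP\le\sqrt3\,T$. Also $\sqrt N\le\eta N\le N$, so $\ln(1+\eta N)\asymp\ln N$. Put
\[
\varphi(\rho)=\sqrt{T\ln N}\,\frac{\eta/\rho}{\ln(1+\eta/\rho)}=\frac{\ln N}{\rho\ln(1+\eta/\rho)}.
\]
This function is nonincreasing and at least $\sqrt{T\ln N}$. For $\rho\ge1/N$ we have $\varphi(\rho)\asymp\PF(\rho)$. For $\rho<1/N$ we have $\varphi(\rho)\ge\varphi(1/N)\asymp N$ and $\PF(\rho)\ge N$, whereas $\PP\le2N$ by \eqref{eq:small}. In both cases $\Lambda_T\asymp\min\{\varphi(\rho),\PP\}$, which gives \eqref{eq:many}. \hfill$\blacksquare$

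\subsection{Proof of Corollary~\ref{cor:restart}}
\label{app:restart}

For the upper bound, apply Theorem~\ref{thm:main}(a) to each batch conditionally on the earlier batches, take expectations, and sum.

For the lower bound, build the stream one batch at a time. Once the earlier batches are fixed, the learner acts on the next batch as a randomized learner for horizon $\Delta$, whose random seed includes its earlier history. Theorem~\ref{thm:main}(b) supplies a fixed batch with regret at least $10^{-4}\Lambda_\Delta$. Later choices do not change this regret, so the bounds add. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:simple}}
\label{app:simple}

Let $W_t=\sum_n\exp(\omega\hat R_n(t))$, so that $\ln(W_T/W_0)\ge\omega\hat R_n(T)-\ln N$ for every $n$. Condition as in the proof of Lemma~\ref{lem:upper}. The learner is correct with probability $s=s_{y_t}(t)$, and $\pi=\pi_t\ge\max\{\rho,s\}$. The conditional mean of $\ln(W_t/W_{t-1})$ is
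\[
\pi\ln\big(1+s(e^{\omega/\pi}-1)\big).
\]

By Hoeffding's lemma for a Bernoulli variable with mean $s$, this is at most $\omega s+\omega^2/(8\pi)$. Hence
\[
\Reg\le\frac{\ln N}\omega+\frac{\omega T}{8\rho},
\]
and $\omega=\sqrt{8\rho(\ln N)/T}$ gives the first entry of \eqref{eq:simple}.

For the second entry, let $\omega<3\rho$. Use $\ln(1+z)\le z$, and $e^z-1\le z+z^2/(2(1-z/3))$ for $0\le z<3$. The conditional mean is then at most
\[
\omega s+\frac{s}{\pi}\cdot\frac{\omega^2}{2(1-\omega/(3\pi))}\le\omega s+\frac{\omega^2}{2(1-\omega/(3\rho))}.
\]
It follows that
\[
\Reg\le\frac{\ln N}{\omega}+\frac{T}{2\big(1/\omega-1/(3\rho)\big)}.
\]
The choice $1/\omega=1/(3\rho)+\sqrt{T/(2\ln N)}$ gives the second entry. Using the better of the two values of $\omega$ proves \eqref{eq:simple}. \hfill$\blacksquare$

\end{document}
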